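# Approximate Piecewise Convexity and Robust Duality for Non-convex Quadratic Programs on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust strong duality, the equality of "primal worst" and "dual best", generally fails for non-convex quadratic programs with several constraints. We show that an approximate form of it is restored by cutting the decision set into very few pieces. Take any $m$ quadratic functions on the unit ball of $\mathbb R^n$ whose data matrices have spectral norm at most one. For fixed $\varepsilon$ and $\kappa$, the ball can be covered by $O(\min\{m,\log 2n\})$ sets such that the least optimistic dual value over these sets matches the robust primal value, up to an error $\varepsilon$ in the objective and in the constraints. One cover serves all programs whose convex uncertainty sets consist of mixtures of the given functions within relative entropy $\kappa$ of a nominal distribution. The order $\min\{m,\log 2n\}$ is optimal for small $\varepsilon$. For unrestricted mixtures, $\exp(O(\varepsilon^{-8}\log^3 2m))$ sets suffice in every dimension. These results follow from an approximate extension of Dines' convexity theorem to any number of functions: the joint range is close to a union of that many convex sets.

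**Key words.** Robust optimization, generalized convexity, hidden convexity, joint numerical range, non-convex quadratic programming.

**AMS subject classification.** 90C20, 90C26, 90C46, 47A12

## 1 Introduction

Let $X_0$ be the closed unit ball of $\mathbb R^n$. Consider quadratic functions, not necessarily convex,

$$q_j(x)=\tfrac12x^TB_jx+b_j^Tx+\beta_j,\qquad M_j=\begin{pmatrix}2\beta_j&b_j^T\\ b_j&B_j\end{pmatrix},\qquad \|M_j\|\le1,\quad j=1,\dots,m, \tag{1.1}$$

where $B_j$ is symmetric and the norm is the spectral norm. Put $q=(q_1,\dots,q_m)$ and $g(x,v)=a^Tq(x)+\alpha$ for $v=(a,\alpha)\in\mathbb R^m\times\mathbb R$. These functions generate the uncertain programs

$$\text{(UP)}\qquad \inf_{x\in X_0}\{g(x,v_0): g(x,v_i)\le0,\ i=1,\dots,\ell\},$$

where $\ell\ge 0$ and each $v_i$ lies in a nonempty convex compact set $\mathcal V_i$. The robust counterpart, with tolerance $t$ in the constraints, is

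$$\text{(RP)}\qquad p(t)=\inf_{x\in X_0}\Big\{\max_{v_0\in\mathcal V_0}g(x,v_0): g(x,v_i)\le t,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,\ell\Big\},$$

with $\inf\emptyset=+\infty$. The optimistic dual over a set $Y\subseteq X_0$ is

$$\text{(ODP)}\qquad d(Y)=\sup_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in Y}\Big\{g(x,v_0)+\sum_{i=1}^{\ell}\lambda_ig(x,v_i)\Big\}.$$

Robust duality is the equality $p(0)=d(X_0)$. It was developed for convex programs by Beck and Ben-Tal [5] and by Jeyakumar and Li [16]. Jeyakumar, Li and Lee [17] carried it to programs with a convex Lagrangian, and in particular to a single non-convex quadratic constraint under spectral norm uncertainty.

The quadratic case rests on the convexity of joint ranges, as in the theorems of Dines [11], Brickman [8] and Polyak [21] for two or three functions. With more functions the range need not be convex, and exact results impose additional structure [4, 9, 15, 25]. The approximate results of [7] for ellipsoidal constraints and of [3] for positive definite forms allow many functions, but their errors cannot be made arbitrarily small.

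This paper asks how far an arbitrary quadratic system is from having robust duality. Precisely, how many sets $X_1,\dots,X_K$ covering $X_0$ are needed so that

$$p(\varepsilon)-\varepsilon\ \le\ \min_{1\le k\le K}d(X_k)\ \le\ p(0) \tag{1.2}$$

holds for all the programs (UP) at once?

The size of the uncertainty is measured by relative entropy, as in distributionally robust optimization [6]. Fix a probability vector $w\in\mathbb R^m$ with positive entries and a number $\kappa\ge1$. Write $D(\pi\|w)=\sum_j\pi_j\log(\pi_j/w_j)$ and

$$\mathcal U=\{a\in\mathbb R^m:\ |a_j|\le\pi_j\ \forall j,\text{ for some probability vector }\pi\text{ with }D(\pi\|w)\le\kappa\}.$$

We call (UP) *admissible* if every $\mathcal V_i$ lies in $\mathcal U\times\mathbb R$. In the *worst-case setting*, $m\ge3$, $w$ is uniform and $\kappa=\log m$. Then $\mathcal U$ is the $\ell_1$ unit ball, so every mixture of the $q_j$ is allowed.

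Our main result is that, under (1.1) and for $0<\varepsilon\le1$, there is a cover with

$$K\le \exp(C\kappa^3\varepsilon^{-8})\,\min\{m,\log 2n\} \tag{1.3}$$

for which (1.2) holds for every admissible program. Here $C$ is an absolute constant. No definiteness, symmetry or constraint qualification is required. The factor $\min\{m,\log2n\}$ is optimal when $\varepsilon\le1/100$.

In the worst-case setting, (1.3) gives $\exp(C\varepsilon^{-8}\log^3m)$ pieces in every dimension. We show that $m^{c/\varepsilon^2}$ pieces can be necessary when $\varepsilon\le1/40$ and $m\ge\varepsilon^{-4}$, and we do not close the gap between these two bounds. The results are structural: the pieces need not be convex or connected, and no efficient method of finding them is claimed.

The obvious way to obtain (1.2) is to cover $q(X_0)$ by sets of small diameter. Even for $\kappa=1$ this can take $\exp(c\min\{m,\log 2n\})$ sets (see Example 6.1), so for fixed $\kappa$ and small fixed $\varepsilon$ the saving in (1.3) is exponential. In the worst-case setting that approach gives $(C/\varepsilon)^m$ sets. It also gives $(m/\varepsilon)^{O(\varepsilon^{-2}\log 2n)}$ sets by the mistake bound of [1], which is better than our bound when $n$ is not very large.

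Several of our tools have earlier sources. Gaussian rounding of moment matrices is standard. Lemma 2.4 is a chained form of Maurey's sampling argument [20]. Karnin et al. [19] used the fact that a random vector is weakly correlated with a hidden solution with a probability independent of the dimension. The reweighting in Section 7 is in the spirit of [2] and of the argmax methods of [13, 18]; the paper [13] gives dimension-free results on the consistency of many quadratic constraints. The new steps are a normal form derived from optimality conditions, and the proof that all points compatible with one random vector can be mixed with each other.

Section 2 collects preliminary estimates. Section 3 derives the normal form. Section 4 proves the piecewise convexity theorem, and Section 5 turns it into robust duality. Section 6 gives lower bounds. Section 7 bounds the number of well-separated robust local minimizers.

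## 2 Preliminaries

Assumption (1.1) is in force throughout, and $0<\varepsilon\le1$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Vectors carry the Euclidean norm and matrices the spectral norm. We write $S^n$ for the symmetric $n\times n$ matrices, $\operatorname{co}$ for the convex hull, and $\gamma$ for a standard Gaussian vector. On $\mathbb R^m$ we use the norm

$$\|y\|_\kappa=\max_{a\in\mathcal U}a^Ty,\qquad\text{which satisfies}\qquad \sum_jw_j|y_j|\le\|y\|_\kappa\le\|y\|_\infty .$$

The following notion is an approximate version of convexlikeness in the sense of Fan [12].

**Definition 2.1.** A nonempty compact set $Y\subseteq X_0$ is an *$\varepsilon$-convexlike piece* if for each $y\in\operatorname{co}q(Y)$ there is $x\in X_0$ with $\|q(x)-y\|_\kappa\le\varepsilon$.

The point $x$ is not required to lie in $Y$.

### Homogenization

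For $x\in X_0$ put $\hat x=(1,x)/\sqrt2$. Then $\|\hat x\|\le1$ and $q_j(x)=\hat x^TM_j\hat x$.

Let $E=\operatorname{diag}(1,0,\dots,0)\in S^{n+1}$. Let $(A_i)$ be the list of matrices $\pm M_j,\pm I,\pm E$. Let $\omega$ be the probability vector giving weight $w_j/6$ to each of $\pm M_j$ and weight $1/6$ to each of the other four matrices. Put $h=\kappa+\log6\le3\kappa$ and

$$\mathcal H=\Big\{\sum_i\pi_iA_i:\ D(\pi\|\omega)\le h\Big\},\qquad |Z|_{\mathcal H}=\max_{H\in\mathcal H}\operatorname{tr}(HZ),$$

where $\pi$ ranges over probability vectors. The set $\mathcal H$ is convex, compact and symmetric. It contains $I$ and $E$, and its elements have norm at most one. It also contains $\sum_ja_jM_j$ for each $a\in\mathcal U$. Hence $|\cdot|_{\mathcal H}$ is a seminorm on $S^{n+1}$, and

$$|\operatorname{tr}Z|\le|Z|_{\mathcal H},\qquad \|(\operatorname{tr}M_jZ)_j\|_\kappa\le|Z|_{\mathcal H},\qquad |uu^T-zz^T|_{\mathcal H}\le(\|u\|+\|z\|)\|u-z\|. \tag{2.1}$$

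For $u=(u_0,u')\in\mathbb R\times\mathbb R^n$ with $u_0\ne0$, let $x(u)$ be the projection of $\sqrt2\operatorname{sgn}(u_0)u'$ onto $X_0$. This map is continuous, and $x(\hat x)=x$.

**Lemma 2.1.** *Let $Z=\sum_st_s\hat x_s\hat x_s^T$ be a convex combination with $x_s\in X_0$. If $|uu^T-Z|_{\mathcal H}\le\tau\le1/4$, then $u_0\neq0$ and $\|q(x(u))-\sum_st_sq(x_s)\|_\kappa\le6\tau$.*

*Proof.* Testing with $E$ and $I$ gives $|u_0^2-\frac12|\le\tau$ and $\|u\|^2\le1+\tau$. So $u_0\ne0$ and $\|u'\|^2\le\frac12+2\tau$. We may assume $u_0>0$. Then $|u_0-1/\sqrt2|\le\sqrt2\tau$ and $\|u'\|\le1/\sqrt2+\sqrt2\tau$. Thus $x=x(u)$ satisfies $\|\hat x-u\|\le2\tau$. By (2.1), $|\hat x\hat x^T-Z|_{\mathcal H}\le5\tau+\tau$, and the claim follows. □

### Three probabilistic estimates

We use the Gibbs inequality: for probability vectors $\pi,\nu$ and real numbers $y_i$,

$$\sum_i\pi_iy_i\le D(\pi\|\nu)+\log\sum_i\nu_ie^{y_i}. \tag{2.2}$$

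**Lemma 2.2.** *Let $\nu$ be a probability vector and let $b,s>0$. Let $Y_i$ be integrable random variables with $\mathbb Ee^{tY_i}\le e^{t^2s^2/2}$ at $t=\sqrt{2b}/s$. Then*

$$\mathbb E\max_{D(\pi\|\nu)\le b}\sum_i\pi_iY_i\le s\sqrt{2b}.$$

*Proof.* By (2.2) and Jensen's inequality, the left side is at most $(b+t^2s^2/2)/t$. □

**Lemma 2.3. (Rounding)** *Let $0\preceq\Sigma\preceq\theta I$, where $0<2h\theta\le1$, and let $\|\mu\|^2+\operatorname{tr}\Sigma\le2$. Then some vector $u$ satisfies $|uu^T-\mu\mu^T-\Sigma|_{\mathcal H}\le4\sqrt{2h\theta}$.*

*Proof.* Take $u=\mu+\Sigma^{1/2}\gamma$ and $Y_i=\operatorname{tr}\big(A_i(uu^T-\mu\mu^T-\Sigma)\big)$. Then $Y_i=\gamma^TG\gamma-\operatorname{tr}G+2f^T\gamma$, where $G=\Sigma^{1/2}A_i\Sigma^{1/2}$ and $f=\Sigma^{1/2}A_i\mu$. We have

$$\|G\|\le\theta,\qquad \operatorname{tr}G^2\le\theta\operatorname{tr}\Sigma,\qquad \|f\|^2\le\theta\|\mu\|^2.$$

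Work in an eigenbasis of $G$, with eigenvalues $\lambda_k$. For $0\le t\le1/(4\theta)$,

$$\log\mathbb Ee^{tY_i}=\sum_k\Big(-t\lambda_k-\tfrac12\log(1-2t\lambda_k)+\frac{2t^2f_k^2}{1-2t\lambda_k}\Big)\le2t^2\operatorname{tr}G^2+4t^2\|f\|^2\le8\theta t^2 .$$

Apply Lemma 2.2 with $\nu=\omega$, $b=h$ and $s=4\sqrt\theta$. The required value of $t$ is at most $1/(4\theta)$ because $2h\theta\le1$. □

The next lemma bounds the Gaussian width of a smooth image of $\mathcal H^k$ independently of $m$ and $n$. Let $\mathcal B$ be the spectral norm unit ball of $S^{n+1}$.

**Lemma 2.4. (Width)** *Let $F:\mathcal B^k\to\mathbb R^{n+1}$ be continuous with $\|F\|\le1$, and let $L\ge1$. Suppose that, in each argument separately,*

$$\|F(\dots,A+\Delta,\dots)+F(\dots,A-\Delta,\dots)-2F(\dots,A,\dots)\|\le2L^2\|\Delta\|^2$$

*whenever $A\pm\Delta\in\mathcal B$. Then $\mathbb E\max_{H\in\mathcal H^k}\gamma^TF(H)\le9kL\sqrt h$.*

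*Proof.* Write $H_s=\sum_i\pi^s_iA_i$ with $D(\pi^s\|\omega)\le h$, for $s=1,\dots,k$. The suprema below are over all such $\pi^1,\dots,\pi^k$.

[**Sampling**] Draw $r$ indices from each $\pi^s$, all independently. Replace $H_s$ by the average of its $r$ sampled matrices, and let $F_r$ be the expected value of $F$ at these averages. Then $F_r\to F(H)$ as $r\to\infty$.

The vector $F_r$ is the mean of a fixed family of vectors of norm at most one, under a law whose entropy relative to $\omega^{\otimes rk}$ is at most $rkh$. By Lemma 2.2,

$$\mathbb E\sup\gamma^TF_r\le\sqrt{2rkh}.$$

[**Doubling**] Now draw $2r$ indices from each $\pi^s$ and arrange them in $r$ pairs. Select one index from each pair by a fair coin. Given the indices, let $V$ be the value of $F$ at the full averages minus the mean, over the coins, of its value at the selected averages. Then $F_{2r}-F_r$ is the mean of $V$.

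Reveal the $rk$ coins one at a time. Each coin replaces the midpoint of a pair by one of its members, and so moves one argument by $\pm\Delta$ with $\|\Delta\|\le1/r$. Hence $\|V\|\le rk\cdot L^2/r^2$. Since $V$ depends only on the indices, Lemma 2.2 gives

$$\mathbb E\sup\gamma^T(F_{2r}-F_r)\le\frac{kL^2}{r}\sqrt{4rkh}.$$

[**Summation**] Put $r_0=\lceil kL^2\rceil$. The first estimate at $r_0$ is at most $2kL\sqrt h$. The second, summed over $r=r_0,2r_0,4r_0,\dots$, is at most $7kL\sqrt h$. □

## 3 Optimality Conditions and a Normal Form

The duality theorem of [17] uses a KKT point whose Lagrangian is convex. Such a point need not exist. We show that every point can be replaced, up to a small error and a covariance of small spectral norm, by a stationary point of a quadratic form with boundedly many negative eigenvalues.

**Theorem 3.1. (Normal form)** *Let $0<\eta\le1$, $\delta>0$ and $x\in X_0$. There exist $z\in\mathbb R^{n+1}$, $\Sigma\in S^{n+1}$ and $H\in\mathcal H$ such that*

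(i) *$\|z\|\le1$, $\ 0\preceq\Sigma\preceq\delta I$ and $|\hat x\hat x^T-zz^T-\Sigma|_{\mathcal H}\le\eta$;*

(ii) *$Hz=\eta z$, and $H$ has at most $2/\delta$ positive eigenvalues.*

*Proof.* Let $\mathcal S=\{\Sigma:0\preceq\Sigma\preceq\delta I\}$. Let $(z,\Sigma)$ minimize the coercive function

$$\Psi(z,\Sigma)=\eta\|z\|^2+|\hat x\hat x^T-zz^T-\Sigma|_{\mathcal H}$$

over $\mathbb R^{n+1}\times\mathcal S$. Since $\Psi(\hat x,0)\le\eta$, (i) holds. By (2.1), $\operatorname{tr}\Sigma\le1+\eta\le2$.

[**Linearization**] The convex function

$$\tilde\Psi(e,\Sigma')=\eta\|z\|^2+2\eta z^Te+\max_{H\in\mathcal H}\operatorname{tr}\big(H(\hat x\hat x^T-zz^T-ze^T-ez^T-\Sigma')\big)$$

differs from $\Psi(z+e,\Sigma')$ by at most $2\|e\|^2$. So $(0,\Sigma)$ minimizes $\tilde\Psi$ over $\mathbb R^{n+1}\times\mathcal S$. Indeed, a smaller value elsewhere would give a first order decrease of $\Psi$ along a segment.

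[**Multiplier**] Apply the minimax theorem on the compact convex sets $\{\|e\|\le1\}\times\mathcal S$ and $\mathcal H$. It gives $H\in\mathcal H$ such that $(0,\Sigma)$ minimizes

$$2e^T(\eta z-Hz)-\operatorname{tr}(H\Sigma')$$

on the first set. Therefore $Hz=\eta z$, and $\Sigma$ maximizes $\operatorname{tr}(H\Sigma')$ over $\mathcal S$. The latter forces $f^T\Sigma f=\delta$ for each unit eigenvector $f$ of $H$ with a positive eigenvalue. So there are at most $\operatorname{tr}\Sigma/\delta\le2/\delta$ positive eigenvalues. □

Fix once and for all a smooth compactly supported function $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,0]$ and $\phi(1)=1$. For a symmetric matrix $A$ put $P(A)=\phi(A/\eta)$, so that $0\preceq P(A)\preceq I$. For $z$ and $H$ as in Theorem 3.1,

$$P(H)z=z,\qquad\operatorname{rank}P(H)\le2/\delta. \tag{3.1}$$

By Duhamel's formula, the second derivative of $s\mapsto e^{\mathrm it(A+s\Delta)}$ has norm at most $t^2\|\Delta\|^2$. Writing $\phi$ as a Fourier integral, we obtain

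$$\|P(A+\Delta)+P(A-\Delta)-2P(A)\|\le C\eta^{-2}\|\Delta\|^2\qquad\text{for all }A,\Delta\in S^{n+1}. \tag{3.2}$$

## 4 Piecewise Convexity

In this section we fix

$$\eta=\varepsilon/240,\qquad\delta=\eta^2/h,\qquad\rho=1-\delta .$$

To see the idea, suppose that vectors $z_s$ lie in mutually orthogonal subspaces which the matrices $A_i$ do not couple. Let $P_s$ be the orthogonal projections onto these subspaces, and let $\bar P=\sum_st_sP_s$. Then the mixture $\sum_st_sz_sz_s^T$ is reproduced by the single vector

$$\sum_s\sqrt{t_s}\,z_s=\bar P^{-1/2}\sum_st_sz_s .$$

We use a regularized form of this formula in general. The next lemma supplies the matrices that measure its error.

**Lemma 4.1.** *To each $\bar P\in\operatorname{co}P(\mathcal H)$ and $M\in\mathcal H$ one can assign a matrix $N$ such that, with $R=(\delta I+\rho\bar P)^{-1/2}$ and $W=\rho\bar PN$,*

$$N+N^T=RMR,\qquad M=\delta RMR+W+W^T. \tag{4.1}$$

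*Moreover, the function $\Gamma(\zeta,u)=\sup_{\bar P,M}|\zeta^TWu|$ satisfies, for an absolute constant $C_1$ and all vectors $\zeta,u$,*

$$\Gamma(\zeta,u)\le\delta^{-1}\|\zeta\|\|u\|,\qquad\mathbb E\,\Gamma(\gamma,u)\le C_1\delta^{-3/2}\|u\|. \tag{4.2}$$

*Proof.* [**Identities**] Put $Q=I-\bar P$ and $S=\delta I+\rho\bar P=I-\rho Q$. Let $c_j=4^{-j}\binom{2j}{j}$, so that $(1-t)^{-1/2}=\sum_jc_jt^j$. Then

$$R=\sum_jc_j\rho^jQ^j,\qquad \sum_{j+k=r}c_jc_k=1,\qquad jc_j=(j-\tfrac12)c_{j-1}.$$

Writing $r=j+k$, define

$$N=\sum_{j,k\ge0}f_{jk}\,\rho^{r}Q^jMQ^k,\qquad f_{jk}=c_jc_k\frac{j+1/2}{r+1}.$$

Since $f_{jk}+f_{kj}=c_jc_k$, we have $N+N^T=RMR$.

Next, $SN=\sum_{j,k}e_{jk}\rho^rQ^jMQ^k$, where $e_{jk}=f_{jk}-f_{j-1,k}$ and $f_{-1,k}=0$. Here $e_{00}=\frac12$, and for $r\ge1$,

$$e_{jk}=c_jc_k\Big(\frac{j+1/2}{r+1}-\frac jr\Big)=c_jc_k\frac{k-j}{2r(r+1)}=-e_{kj}.$$

So $SN+(SN)^T=M$. As $SN=\delta N+W$, (4.1) follows.

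[**Estimates**] We have $W=\sum_{j,k}(e_{jk}-\delta f_{jk})\rho^rQ^jMQ^k$. For each $r$,

$$\sum_{j+k=r}|e_{jk}|\le\frac1{2(r+1)},\qquad\sum_{j+k=r}f_{jk}=\frac12 .$$

Therefore

$$\sum_{j,k}(r+1)\rho^r|e_{jk}-\delta f_{jk}|\le\frac12\sum_{r\ge0}\rho^r\big(1+\delta(r+1)\big)=\frac1\delta. \tag{4.3}$$

In particular $\|W\|\le1/\delta$, which is the first estimate.

For the second, let $\|u\|=1$. The vector $Q^jMQ^ku$ is a convex combination of values on $\mathcal H^{r+1}$ of the map

$$F(H_0,\dots,H_r)=(I-P(H_1))\cdots(I-P(H_j))\,H_0\,(I-P(H_{j+1}))\cdots(I-P(H_r))\,u .$$

On $\mathcal B^{r+1}$ all the factors are contractions. By (3.2), Lemma 2.4 applies with $L=C/\eta$. Since $\mathcal H=-\mathcal H$, it gives

$$\mathbb E\sup_{\bar P,M}|\gamma^TQ^jMQ^ku|\le C(r+1)\sqrt h/\eta=C(r+1)\delta^{-1/2}.$$

Summing by means of (4.3) completes the proof. □

For each $x\in X_0$ fix $z_x,\Sigma_x,H_x$ as in Theorem 3.1. Put $P_x=P(H_x)$, and let $\Pi_x$ be the orthogonal projection onto the range of $P_x$. We say that $\xi\in\mathbb R^{n+1}$ *captures* $x$ if

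$$\|\Pi_x\xi-z_x\|\le\eta\qquad\text{and}\qquad\Gamma(\xi-P_x\xi,\ P_x\xi)\le\eta. \tag{4.4}$$

Since $P_x\xi-z_x=P_x(\Pi_x\xi-z_x)$, the first condition implies

$$\|P_x\xi-z_x\|\le\eta,\qquad\|P_x\xi\|\le2,\qquad\xi^TP_x\xi\le\|\Pi_x\xi\|^2\le4. \tag{4.5}$$

**Proposition 4.1. (Mixing)** *If one vector $\xi$ captures $x_1,\dots,x_r$, then every convex combination $\sum_st_sq(x_s)$ is within $\varepsilon/2$ of $q(X_0)$ in the norm $\|\cdot\|_\kappa$.*

*Proof.* Write $P_s,\Sigma_s$ for the data of $x_s$, and put

$$u_s=P_s\xi,\qquad U=\sum_st_su_su_s^T,\qquad\bar P=\sum_st_sP_s,\qquad\bar u=\sum_st_su_s=\bar P\xi .$$

Let $\bar\Sigma=\sum_st_s\Sigma_s$ and $Z=\sum_st_s\hat x_s\hat x_s^T$. By Theorem 3.1(i), (2.1) and (4.5),

$$|Z-U-\bar\Sigma|_{\mathcal H}\le4\eta. \tag{4.6}$$

[**Merging**] Let $M\in\mathcal H$, and take $R,N,W$ from Lemma 4.1. By (4.1),

$$\operatorname{tr}(MU)=\delta\operatorname{tr}(MRUR)+2\sum_st_su_s^TWu_s .$$

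By (4.4), $|u_s^TWu_s-\xi^TWu_s|\le\eta$. Since $\xi$ is the same for all $s$,

$$2\sum_st_s\xi^TWu_s=2\rho\,\xi^T\bar PN\bar u=2\rho\,\bar u^TN\bar u=\rho\,\bar u^TRMR\bar u .$$

The matrix $R$ does not depend on $M$. So $\mu=\sqrt\rho\,R\bar u$ satisfies $|U-\mu\mu^T-\delta RUR|_{\mathcal H}\le2\eta$. With $\Sigma=\bar\Sigma+\delta RUR$, (4.6) now gives

$$|Z-\mu\mu^T-\Sigma|_{\mathcal H}\le6\eta .$$

[**Rounding**] By the Cauchy–Schwarz inequality and (4.5), $u_su_s^T\preceq(\xi^TP_s\xi)P_s\preceq4P_s$. Hence

$$U\preceq4\bar P\preceq4(\delta I+\rho\bar P),$$

and so $0\preceq\Sigma\preceq5\delta I$. By (2.1), $\|\mu\|^2+\operatorname{tr}\Sigma\le1+6\eta\le2$. Lemma 2.3 with $\theta=5\delta$ gives a vector $u$ with

$$|uu^T-Z|_{\mathcal H}\le6\eta+4\sqrt{10}\,\eta\le20\eta .$$

By Lemma 2.1, $q(x(u))$ is within $120\eta=\varepsilon/2$ of $\sum_st_sq(x_s)$. □

**Proposition 4.2. (Capture)** *Let $\sigma=\eta\delta^{3/2}/(8+8C_1)$. For every $x\in X_0$, the random vector $\sigma\gamma$ captures $x$ with probability at least $\frac14e^{-1/\sigma^2}$.*

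*Proof.* We omit the subscript $x$.

[**Shifted law**] First let $\xi=z+\sigma\gamma$. Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1=\Pi\gamma$; the two parts are independent. By (3.1),

$$\Pi\xi-z=\sigma\gamma_1,\qquad P\xi=z+\sigma P\gamma_1,\qquad\xi-P\xi=\sigma(I-P)\gamma_1+\sigma\gamma_2 .$$

Since $\mathbb E\|\gamma_1\|^2\le2/\delta$, we have $\|\gamma_1\|\le4\delta^{-1/2}$ with probability at least $7/8$. Condition on such a value of $\gamma_1$. Then the first condition in (4.4) holds, and $u=P\xi$ is a fixed vector with $\|u\|\le2$.

Adding an independent copy of $\gamma_1$ to $\gamma_2$ gives a standard Gaussian vector. As $\Gamma(\cdot,u)$ is a seminorm, Jensen's inequality and (4.2) give $\mathbb E\,\Gamma(\gamma_2,u)\le2C_1\delta^{-3/2}$. So $\Gamma(\gamma_2,u)\le8C_1\delta^{-3/2}$ with conditional probability at least $3/4$. On this event, by (4.2),

$$\Gamma(\xi-P\xi,u)\le\sigma\big(8\delta^{-3/2}+8C_1\delta^{-3/2}\big)=\eta .$$

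Thus $z+\sigma\gamma$ captures $x$ with probability at least $1/2$.

[**Change of measure**] The density of the law of $z+\sigma\gamma$ with respect to the law of $\sigma\gamma$ has second moment $e^{\|z\|^2/\sigma^2}\le e^{1/\sigma^2}$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le e^{1/\sigma^2}\,\mathbb P(\sigma\gamma\text{ captures }x).\qquad\square$$

**Theorem 4.1. (Piecewise convexity)** *Assume (1.1), $\kappa\ge1$ and $0<\varepsilon\le1$. Then $X_0$ is the union of at most*

$$\exp(C\kappa^3\varepsilon^{-8})\min\{m,\log2n\}$$

*$\varepsilon$-convexlike pieces.*

*Proof.* Choose a maximal family $x_1,\dots,x_J\in X_0$ with $\|q(x_s)-q(x_{s'})\|_\kappa>\varepsilon/2$ for $s\ne s'$.

[**Size of the net**] Since $q(X_0)\subseteq[-1,1]^m$, we have $\log J\le m\log(5/\varepsilon)$.

For a second bound, let $y=q(x_s)-q(x_{s'})$ with $s\ne s'$, and let $t=4\kappa/\varepsilon$. As $|y_j|\le2$, convexity gives $e^{t|y_j|}\le1+e^{2t}|y_j|$. By (2.2),

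$$2\kappa<t\|y\|_\kappa\le\kappa+e^{2t}\sum_jw_j|y_j| .$$

Hence the vectors $(\sqrt{w_j}\,q_j(x_s))_j$ are at mutual Euclidean distance at least $e^{-8\kappa/\varepsilon}$.

We use two standard facts. Sudakov's inequality [24, Theorem 7.4.1] states that vectors $y_1,\dots,y_J$ at mutual distance at least $r$ satisfy $r\sqrt{\log J}\le C\,\mathbb E\max_s\gamma^Ty_s$. By [23, Theorem 4.1.1], matrices $G_j\in S^k$ satisfy

$$\mathbb E\Big\|\sum_j\gamma_jG_j\Big\|\le\Big(2\Big\|\sum_jG_j^2\Big\|\log2k\Big)^{1/2}.$$

Together they yield

$$e^{-8\kappa/\varepsilon}\sqrt{\log J}\le C\,\mathbb E\Big\|\sum_j\gamma_j\sqrt{w_j}\,M_j\Big\|\le C\sqrt{\log2n}.$$

Combining the two bounds, $\log J\le Ce^{16\kappa/\varepsilon}\min\{m,\log2n\}$.

[**Covering**] Put $K=\lfloor4e^{1/\sigma^2}\log J\rfloor+1$, and let $\xi_1,\dots,\xi_K$ be independent copies of $\sigma\gamma$. By Proposition 4.2, a given $x_s$ is captured by none of them with probability less than $1/J$. So there is an outcome in which every $x_s$ is captured. For this outcome define

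$$X_k=\{x\in X_0:\ \|q(x)-q(x_s)\|_\kappa\le\varepsilon/2\text{ for some }x_s\text{ captured by }\xi_k\},$$

and discard the empty sets. The sets $X_k$ are compact, and they cover $X_0$ by maximality.

Each point of $\operatorname{co}q(X_k)$ is within $\varepsilon/2$ of a convex combination of points $q(x_s)$ with $x_s$ captured by $\xi_k$. By Proposition 4.1, $X_k$ is an $\varepsilon$-convexlike piece. Finally $\sigma^{-2}=Ch^3\eta^{-8}\le C\kappa^3\varepsilon^{-8}$, which gives the stated bound on $K$. □

**Remark 4.1.** Let $G_1,\dots,G_m$ be Hermitian matrices of any size and of norm at most one, with $m\ge2$. Their joint numerical range $\{(x^*G_jx)_j:\|x\|=1\}$ is within Hausdorff distance $\varepsilon$, in the maximum norm, of a union of $\exp(C\varepsilon^{-8}\log^3 2m)$ convex sets. To see this, apply Theorem 4.1 in the worst-case setting, with error $\varepsilon/4$, to the real quadratics $\frac12x^*G_jx$ and $\frac12\|x\|^2$. Intersect the pieces with the sphere, and normalize the point given by Definition 2.1.

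## 5 Robust Duality

We now show that convexlike pieces are exactly what (1.2) requires. For an admissible program put

$$F_i(y)=\max_{(a,\alpha)\in\mathcal V_i}(a^Ty+\alpha),\qquad i=0,\dots,\ell.$$

Each $F_i$ is convex and is $1$-Lipschitz for $\|\cdot\|_\kappa$.

**Theorem 5.1. (Piecewise robust duality)** *Assume (1.1), $\kappa\ge1$ and $0<\varepsilon\le1$. For nonempty compact sets $X_1,\dots,X_K$ with union $X_0$, the following are equivalent:*

(i) *each $X_k$ is an $\varepsilon$-convexlike piece;*

(ii) *every admissible program satisfies $p(\varepsilon)-\varepsilon\le\min_kd(X_k)\le p(0)$.*

*In particular,* (ii) *holds for some cover with $K\le\exp(C\kappa^3\varepsilon^{-8})\min\{m,\log2n\}$, which depends only on $q,w,\kappa$ and $\varepsilon$.*

*Proof.* The Lagrangian is affine in $q(x)$. So the infimum over $x\in X_k$ in (ODP) can be replaced by a minimum over $y$ in the compact convex set $C_k=\operatorname{co}q(X_k)$. Apply Sion's minimax theorem [22], first in $(v_0,\dots,v_\ell)$ with $\lambda$ fixed and then in $\lambda$. This gives

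$$d(X_k)=\sup_{\lambda\ge0}\min_{y\in C_k}\Big\{F_0(y)+\sum_{i=1}^\ell\lambda_iF_i(y)\Big\}=\inf\{F_0(y):y\in C_k,\ F_i(y)\le0,\ i=1,\dots,\ell\}. \tag{5.1}$$

[(i) ⇒ (ii)] Each robust feasible point lies in some $X_k$, so (5.1) gives $\min_kd(X_k)\le p(0)$. If $d(X_k)<+\infty$, let $y$ attain the last infimum in (5.1). Choose $x\in X_0$ with $\|q(x)-y\|_\kappa\le\varepsilon$. Then $F_i(q(x))\le\varepsilon$ for $i\ge1$, and $F_0(q(x))\le d(X_k)+\varepsilon$. Hence $p(\varepsilon)\le d(X_k)+\varepsilon$.

[(ii) ⇒ (i)] Let $y\in C_k$. Take $\ell=0$ and $\mathcal V_0=\{(a,-a^Ty):a\in\mathcal U\}$, so that $F_0=\|\cdot-y\|_\kappa$. By (5.1), $d(X_k)=0$. So (ii) gives $\min_{x\in X_0}\|q(x)-y\|_\kappa\le\varepsilon$.

The last assertion follows from Theorem 4.1. □

**Corollary 5.1. (Worst-case uncertainty)** *Assume (1.1), $m\ge3$ and $0<\varepsilon\le1$. In every dimension $n$, there is a cover of $X_0$ by at most $\exp(C\varepsilon^{-8}\log^3m)$ compact sets such that (1.2) holds for all $\ell$ and all nonempty convex compact sets $\mathcal V_i\subseteq\{a:\|a\|_1\le1\}\times\mathbb R$.*

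*Proof.* Take $w$ uniform and $\kappa=\log m$ in Theorem 5.1. □

**Remark 5.1.** Under the spectral norm uncertainty $B+\Delta$, $\|\Delta\|\le r$, studied in [17], the scenario $B+rI$ is both the worst for the primal and the best for the dual. So Corollary 5.1 applies, on the ball, to any number of constraints with this uncertainty, once these scenarios and the objective are scaled to satisfy (1.1).

## 6 Lower Bounds on the Number of Pieces

By Theorem 5.1, a lower bound on the number of convexlike pieces is also a lower bound for (1.2). The first example shows that the dependence on $m$ and $n$ in Theorem 4.1 is optimal.

**Example 6.1.** *For all $m,n$ there are quadratics satisfying (1.1) which, for uniform $w$, any $\kappa\ge1$ and any $\varepsilon\le1/100$, require at least $c\min\{m,\log2n\}$ pieces.*

We may assume that $m$ and $n$ are large. Put $t=\lfloor m/3\rfloor$ and $r=\lfloor\min\{n/2,e^{t/40000}\}\rfloor$. By Hoeffding's inequality and a union bound, there are signs $s_{ij}=\pm1$, for $i\le t$ and $j\le r$, such that

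$$\Big|\frac1t\sum_is_{ij}s_{il}\Big|\le\frac1{100}\qquad(j\ne l).$$

Use $2r$ of the variables, written as $(a,b)\in\mathbb R^r\times\mathbb R^r$, and take the three groups of functions

$$\tfrac12\sum_js_{ij}a_j^2,\qquad\tfrac12\sum_js_{ij}b_j^2,\qquad\tfrac12\sum_js_{ij}a_jb_j,\qquad i=1,\dots,t.$$

Add zero functions to bring the total to $m$.

Consider the linear functional $y\mapsto\frac2t\sum_is_{il}y_i$ on each group. Applied to $q(x)$ with $x\in X_0$, these functionals return $a_l^2$, $b_l^2$ and $a_lb_l$, each with error at most $1/100$. Each functional is bounded by $(2m/t)\|y\|_\kappa\le10\|y\|_\kappa$.

For $j\ne l$ let $x_{jl}=(e_j,e_l)/\sqrt2$, where the $e_j$ are coordinate vectors. Suppose that $x_{jl}$ and $x_{lk}$ lie in one piece. The averages of $a_l^2$, $b_l^2$ and $a_lb_l$ over these two points are $\frac14$, $\frac14$ and $0$. Some point of $X_0$ must match these numbers to within $0.02+10\varepsilon\le0.12$. It then has $a_l^2,b_l^2\ge0.13$ and $|a_lb_l|\le0.12$, which is impossible.

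We finish with the standard counting argument for arc colorings [14]. Let $S_j$ be the set of pieces that contain $x_{jl}$ for some $l$. A piece containing $x_{jl}$ belongs to $S_j$ but not to $S_l$. So $S_1,\dots,S_r$ are distinct, and $K\ge\log_2r\ge c\min\{m,\log2n\}$.

The same functionals show that $q(x_{jl})$ and $q(x_{j'l'})$ are more than $1/100$ apart when $j\neq j'$. So a cover of $q(X_0)$ by sets of diameter at most $1/100$ needs at least $r$ sets.

**Remark 6.1.** Theorem 4.1 does not extend to degree three. With the same signs, consider the $t$ cubic forms $\sum_js_{ij}x_j^3$ on the unit ball of $\mathbb R^r$, with uniform weights and $\varepsilon=1/100$. If $e_j$ and $e_l$ were in one piece, some point of the ball would have $x_j^3,x_l^3\ge0.47$, and hence $x_j^2+x_l^2>1$. So $r$ pieces are needed, and $r$ can be exponential in the number of functions.

**Example 6.2.** *Let $\varepsilon\le1/40$ and $m\ge\varepsilon^{-4}$. In a suitable dimension there are $m$ quadratics satisfying (1.1) and at least $m^{c/\varepsilon^2}$ points of $X_0$ with the following property. For any two of these points $x\neq x'$, the vector $\frac12(q(x)+q(x'))$ is at distance more than $\varepsilon$ from $q(X_0)$ in the maximum norm. Hence the worst-case setting can require $m^{c/\varepsilon^2}$ pieces.*

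Put $b=\lfloor(20\varepsilon)^{-2}\rfloor$, $k=\lfloor\frac12\log_5m\rfloor$ and $n=bk$. Split $x$ into $b$ blocks $x_{(i)}\in\mathbb R^k$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ elements. Take the functions $\frac12\|x\|^2$ and $f^Tx_{(i)}$, for $f\in\mathcal N$ and $i\le b$. There are at most $b5^k+1\le m$ of them, and we add zero functions as needed.

A spherical cap $\{x':x^Tx'\ge\frac12\}$ has normalized measure at most $e^{-n/8}$. So there are at least $e^{n/8}\ge m^{c/\varepsilon^2}$ unit vectors at mutual distance at least one.

Let $x,x'$ be two of them, and let $\bar x$ be their midpoint, so that $\|\bar x\|\le\sqrt3/2$. Suppose that $u\in X_0$ and $\|q(u)-\frac12(q(x)+q(x'))\|_\infty\le\varepsilon$. The linear functions show that each block of $u-\bar x$ has norm at most $2\varepsilon$. Thus $\|u-\bar x\|\le0.1$, and $\|u\|^2<0.94$. The quadratic function gives $\|u\|^2\ge1-2\varepsilon\ge0.95$, a contradiction.

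## 7 Robust Local Minimizers

Under the generalized convexity conditions of [17], robust local minimizers are global. Without such conditions, exact topological counts depend on the dimension: the number of components of an intersection of three quadrics is already unbounded [10]. We show that allowing an error $\varepsilon$ removes this dependence.

**Theorem 7.1. (Approximate arcwise convexity)** *Assume (1.1), $\kappa\ge1$ and $0<\varepsilon\le1$. Among any $K>\exp(C\kappa\varepsilon^{-2})$ points of $X_0$ there are two, $x$ and $x'$, joined by a continuous path $x_t$ in $X_0$ with*

$$\|q(x_t)-(1-t)q(x)-tq(x')\|_\kappa\le\varepsilon,\qquad0\le t\le1 .$$

*Proof.* Let the points be $x_1,\dots,x_K$, and define $\theta$ by $8\sqrt{2h\theta}=\varepsilon/6$. For a suitable $C$ we have $K>2e^{1/(2\theta)}$.

[**Reweighting**] Let $z$ maximize

$$\Phi(z)=\sum_s\exp\big(-\|\hat x_s-z\|^2/(2\theta)\big),$$

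and let $\nu_s$ be the $s$-th term divided by $\Phi(z)$. Stationarity gives $z=\sum_s\nu_s\hat x_s$, so $\|z\|\le1$. Since $\Phi(z)\ge\Phi(0)>2$, every $\nu_s<\frac12$. The inequality $\Phi(z+\theta f)\le\Phi(z)$ reads

$$\sum_s\nu_se^{f^T(\hat x_s-z)}\le e^{\theta\|f\|^2/2}\qquad\text{for all }f\in\mathbb R^{n+1}. \tag{7.1}$$

[**Choice of the pair**] Draw $s,s'$ independently from $\nu$. Put $e=\hat x_s-z$, $e'=\hat x_{s'}-z$ and

$$Y=\max_{H\in\mathcal H}|z^THe|+\max_{H\in\mathcal H}|z^THe'|+\max_{H\in\mathcal H}|e^THe'| .$$

Apply Lemma 2.2 and (7.1) to each term. In the last term, condition on $e$ and use $\|e\|\le2$. We get $\mathbb EY\le4\sqrt{2h\theta}=\varepsilon/12$. So $Y\le\varepsilon/6$ with probability at least $\frac12$, while $s=s'$ with probability less than $\frac12$. Fix $s\ne s'$ with $Y\le\varepsilon/6$.

[**The path**] Let $u_t=z+\sqrt{1-t}\,e+\sqrt t\,e'$ and $Z_t=(1-t)\hat x_s\hat x_s^T+t\hat x_{s'}\hat x_{s'}^T$. For $H\in\mathcal H$,

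$$u_t^THu_t-\operatorname{tr}(HZ_t)=2\big(\sqrt{1-t}-(1-t)\big)z^THe+2(\sqrt t-t)z^THe'+2\sqrt{t(1-t)}\,e^THe' .$$

All three coefficients lie in $[0,1]$, so $|u_tu_t^T-Z_t|_{\mathcal H}\le\varepsilon/6$. By Lemma 2.1, $t\mapsto x(u_t)$ is the required path from $x_s$ to $x_{s'}$. □

Example 6.2 shows that, in the worst-case setting with $\varepsilon\le1/40$ and $m\ge\varepsilon^{-4}$, the exponent $\kappa\varepsilon^{-2}$ in Theorem 7.1 is optimal up to a constant factor.

Call two robust feasible points *$\varepsilon$-separated* if, on every path in $X_0$ joining them, either some robust constraint is violated by more than $\varepsilon$ or the robust objective exceeds both of its end values by more than $\varepsilon$.

**Corollary 7.1.** *Under the assumptions of Theorem 7.1, an admissible program has at most $\exp(C\kappa\varepsilon^{-2})$ pairwise $\varepsilon$-separated robust feasible points, and in particular at most that many pairwise $\varepsilon$-separated robust local minimizers. In the worst-case setting the bound is $m^{C/\varepsilon^2}$, in every dimension.*

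*Proof.* Each $F_i$ is convex and $1$-Lipschitz. So along the path of Theorem 7.1,

$$F_i(q(x_t))\le(1-t)F_i(q(x))+tF_i(q(x'))+\varepsilon,\qquad i=0,\dots,\ell.$$

Hence its endpoints are not $\varepsilon$-separated. □
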